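\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How Much Key Does a Cascade Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes in a cascade of $L$ public links share a secret key and coordinate their actions with an i.i.d.\ source. An adversary with $k$ actions reads every message and observes past play. We ask what key rate is as good as unlimited key for every finite-alphabet source, payoff function and choice of link rates. If the order in which the symbols are played is known in advance, the answer is exactly $\log k$, however long the cascade. If the order is random, or is chosen by the adversary, the answer is exactly $\log(1+L(k-1))$. If the order is unknown but a loss of $\epsilon$ is tolerated in a $[0,1]$-valued payoff, the worst case over all $L$ is $\Theta(\log\log(1/\epsilon))$ for fixed $k$.
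\end{abstract}

\section{Introduction}

This work concerns the cascade secrecy system of Cuff \cite{cuff}. A source is described along a line of rate-limited public links, each node takes actions, and an adversary tries to lower their average payoff. The inner and outer bounds of \cite{cuff}, stated for two links, address the whole tradeoff between key and payoff. We ask where that tradeoff ends: beyond what rate is more key guaranteed to be useless?

Hiding everything takes a key rate that can grow with the alphabets and with the number of nodes; Satpathy and Cuff \cite{satpathy} determine it for cascades of any length. The best payoff can be much cheaper. For one link, Schieler and Cuff \cite{schieler} find the full region and observe that the payoff can saturate before secrecy is perfect. Against squared error, one bit of key suffices for a Gaussian source \cite{song} and for a uniform source on equally spaced points \cite{tsai}. Both of these one-link results use the symmetry of the source.

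We find the worst-case saturation rate for every length of cascade, with no restriction on the payoff, the side-information channels, or the randomization at the nodes. The rate turns out to depend on something that \cite{cuff} takes for granted, namely that the code designer knows the order of play. Against a binary adversary, one bit per symbol then serves a cascade of any length. When the order is unknown, $\log(L+1)$ bits are necessary and sufficient. For one link the two answers agree.

Our codes use the binning method of \cite{osrb}. For known order, we extract key from one block to protect another, as in \cite{chia}, but here each block protects its predecessor. The exact constructions repeatedly split a distribution into vertices of a polytope, in the spirit of \cite[Sec.~IV-B]{schieler} and of recombination in cubature \cite{litterer}. The approximate construction starts from sparse sampling \cite{althofer}, which by itself costs about $2\log(1/\epsilon)$ bits. It also borrows barycentric spanners \cite{awerbuch}, determinant doubling \cite{abbasi}, and the device of placing a true sample among importance samples \cite{andrieu}.

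\section{Problem Statement}

\subsection{Communication}

Alphabets are finite, logarithms are binary, and $h_2$ is the binary entropy function. We number the nodes from the far end, which reverses the convention of \cite{cuff}. All nodes know a uniform key $K\in[2^{nR_0}]$, independent of the i.i.d.\ source $X^n$.

Node $L+1$ observes $X^n$ and sends $M_L$. For $j=L,\dots,1$, node $j$ receives $M_j\in[2^{nR_j}]$. From $(M_j,K)$ it produces actions $Y_j^n$ and, if $j>1$, the message $M_{j-1}$. Every node may use private randomness. We write $R=(R_1,\dots,R_L)$, $M^j=(M_1,\dots,M_j)$, and
\[
V_j=(Y_1,\dots,Y_j),\qquad A=(X,V_L),
\]
with $V_0$ constant. A subscript $t$ denotes a position in the block.

\subsection{Adversary's side information}

The adversary sees all messages and then plays the $n$ positions one at a time. After choosing $Z_t$ he observes $W_t$, the output of a memoryless channel with input $A_t$. We distinguish three orders of play.
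\begin{enumerate}
\item {\em Known:} the order is $1,\dots,n$, as in \cite{cuff}.
\item {\em Random:} the order is a uniform permutation, independent of everything else and told only to the adversary.
\item {\em Chosen:} the adversary selects each next position using all that he has seen.
\end{enumerate}
The last two are called {\em unknown} orders. Since he can choose to play in random order, we prove achievability for chosen order and converses for random order.

\subsection{Performance}

The payoff function is $\pi(a,z)$, where $z$ takes $k\geq2$ values. The performance of a system is the minimum, over the adversary's strategies, of $\E\frac1n\sum_t\pi(A_t,Z_t)$.

\subsection{Achievability}

Let $\Pi(R_0,R)$ be the largest number such that, for every $\gamma>0$, some system with rates at most $R_0+\gamma,\dots,R_L+\gamma$ has performance at least $\Pi(R_0,R)-\gamma$. Define
\[
\Pi_\infty(R)=\max_{P_{V_L|X}:\ I(X;V_j)\leq R_j\ \forall j}\ \min_z\ \E\,\pi(A,z).
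\]
The constraints are those of cascade coordination without an adversary \cite{cpc}. In every order, $\Pi(R_0,R)\leq\Pi_\infty(R)$. Indeed, the adversary can play a constant, and for a uniform position $T$,
\[
nR_j\geq I(X^n;M_j,K)\geq I(X^n;V_j^n)\geq nI(X_T;V_{j,T}).
\]
Compactness handles the limit $\gamma\to0$.

Let $\kappa(L,k,\epsilon)$ be the least $R_0$ such that
\[
\Pi(R_0,R)\geq\Pi_\infty(R)-\epsilon
\]
for all sources, node alphabets, side-information channels, link rates $R$, and $[0,1]$-valued payoffs with $k$ adversary actions. When $\epsilon=0$ the normalization of the payoff is immaterial.

\section{Main Result}

\subsection{Known order}

\begin{theorem}\label{thm:known}
For known order and all $L\geq1$, $k\geq2$,
\[
\kappa(L,k,0)=\log k.
\]
\end{theorem}

Thus $\Pi(R_0,R)=\Pi_\infty(R)$ in every instance with $R_0\geq\log k$. In particular, the outer bound of \cite{cuff} is tight, up to closure, throughout this range. We do not characterize the region at smaller key rates.

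\subsection{Unknown order}

\begin{theorem}\label{thm:unknown}
For random or chosen order and all $L\geq1$, $k\geq2$,
\[
\kappa(L,k,0)=\log\bigl(1+L(k-1)\bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:approx}
For random or chosen order there is an absolute constant $C$ such that, for all $L$, $k$ and $0<\epsilon\leq1/4$,
\[
\kappa(L,k,\epsilon)\leq7\log\log(1/\epsilon)+C\log k.
\]
For fixed $k$, as $\epsilon\to0$,
\[
\sup_L\kappa(L,k,\epsilon)\geq(1-o(1))\log\log(1/\epsilon).
\]
\end{theorem}

We have not determined the leading constant in Theorem~\ref{thm:approx}.

\subsection{Interpretation}

A link of rate $I(X;V_j)$ has no room for anything about the source beyond $V_j$. The information conceded to the adversary is therefore chosen in layers, starting at the far end. Call finite random variables $U_1,\dots,U_L$, with $U_0$ constant, a {\em layering} if for every $j$
\begin{equation}\label{eq:layering}
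H(U_{j-1}|U_j)=0,\qquad U_j-V_j-A.
\end{equation}
Its {\em value} is $\min_{z(\cdot)}\E\,\pi(A,z(U_L))$.

In this notation, the Markov chain that separates the two bounds of \cite{cuff} reads
\begin{equation}\label{eq:cuff}
U_j-U_{j-1}-V_{j-1}.
\end{equation}
It says that a layer never exposes what an earlier layer has hidden. Under \eqref{eq:cuff}, each link may add $k-1$ candidates to the adversary's uncertainty, and none is ever removed. Without \eqref{eq:cuff}, we can prune back to $k$ candidates after each link, but pruning wastes key that has already been spent. When the order is known, that key can be recovered: bits that are due to be exposed in one block first serve as a pad for the preceding block.

\section{Proofs}

This section proves the upper bounds on $\kappa$. The lower bounds are in Section~\ref{sec:example}. Fix a distribution of $A$ that attains $\Pi_\infty(R)$.

\subsection{Coding}

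Given a layering, put $T_j=(U_j,V_j)$ and
\[
c_j=H(V_j|V_{j-1},U_j),\qquad r_j=I(U_j;V_{j-1}|U_{j-1}).
\]
Since $H(V_j|U_j)=c_j+H(V_{j-1}|U_{j-1})-r_j$, we have
\begin{equation}\label{eq:telescope}
\sum_{i\leq j}(c_i-r_i)=H(V_j|U_j).
\end{equation}

\begin{lemma}\label{lem:coding}
For bounded $\pi$, the payoff $\Pi(R_0,R)$ is at least the value of the layering in each of these cases:
\begin{enumerate}
\item[(a)] the order is known and $R_0\geq\max_jH(V_j|U_j)$;
\item[(b)] the order is chosen and $R_0\geq\sum_jc_j$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We may take $W=A$, because the adversary can then simulate any other channel. Below, ``nearly'' means up to a total variation distance that vanishes as $n\to\infty$.

We use two facts about independent uniform random binning of i.i.d.\ sequences \cite[Thm.~1, Lemma~2]{osrb}. Both hold on average over the binning. First, a bin index of $E^n$ of rate below $H(E|G)$ is nearly uniform and independent of $G^n$. Second, let $E$ be a function of $E'$, and bin $E^n$ and $E'^n$ at rates $r$ and $r'$. If $r'>H(E'|E,G)$ and $r+r'>H(E'|G)$, then the two indices and $G^n$ determine $E'^n$ with vanishing error probability.

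{\em Bins.} Fix $\delta>0$ and let $\langle r\rangle=\lfloor n\max(r-\delta,0)\rfloor$. Consider an ideal block of $n$ i.i.d.\ copies of $(A,U_L)$. Assign an independent string of fair bits to every sequence $u_j^n$ and to every sequence $t_j^n$. Define the following, some of which may be empty:
\begin{itemize}
\item $\mathsf P_j$, the first $\langle H(U_j|T_{j-1})\rangle$ bits assigned to $U_j^n$;
\item $\mathsf S_j$, the next bits, up to position $\langle H(U_j|U_{j-1})\rangle$;
\item $\mathsf D_j$, the first $\lceil n(c_j+2\delta)\rceil$ bits assigned to $T_j^n$;
\item $\mathsf P'_j$, the first $\langle H(U_j|T_{j-1},X)\rangle$ bits of $\mathsf P_j$;
\item $\mathsf D'_j$, the first $\langle H(T_j|T_{j-1},U_j,X)\rangle$ bits of $\mathsf D_j$.
\end{itemize}
Omitting $j$ denotes concatenation in the order $j=1,\dots,L$. We can fix the assignments so that three properties hold.
\begin{enumerate}
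\item[(i)] $(\mathsf P_j,\mathsf D_j,T_{j-1}^n)$ determines $T_j^n$ with vanishing error. This is the second fact, as $c_j=H(T_j|T_{j-1},U_j)$.
\item[(ii)] $(\mathsf P,\mathsf S)$ is nearly uniform. For this, apply the first fact to $(\mathsf P_j,\mathsf S_j)$ given $U_{j-1}^n$, for each $j$ in turn.
\item[(iii)] $(\mathsf P',\mathsf D')$ is nearly uniform and independent of $X^n$. For this, apply it to $\mathsf P'_j$ given $(X^n,T_{j-1}^n)$ and to $\mathsf D'_j$ given $(X^n,T_{j-1}^n,U_j^n)$.
\end{enumerate}

{\em Encryption in case (b).} Publish $\mathsf P$ and $\mathsf C=\mathsf D\oplus K$. The key rate is $\sum_jc_j+2L\delta+o(1)$. The string $\mathsf C$ is independent of the block, and $\mathsf P$ is a function of $U_L^n$. Give $U_L^n$ to the adversary. The $A_t$ are conditionally independent given $U_L^n$, so whichever position $t$ he selects next, his posterior for $A_t$ is $P_{A|U_L}(\cdot|U_{L,t})$. The performance is at least the value of the layering.

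{\em Encryption in case (a).} Use $B$ independent ideal blocks, indexed by $b$ in the order of play. Each has a key $K(b)$ of $\lceil n(R_0+4L\delta)\rceil$ bits. Publish $\mathsf P(b)$ and
\[
\mathsf C(b)=\mathsf D(b)\oplus\bigl(K(b),\mathsf S_1(b+1),\dots,\mathsf S_L(b+1)\bigr),
\]
where the pad is cut to the length of $\mathsf D(b)$. The string $\mathsf S(B+1)$ is fresh key, which adds $O(1/B)$ to the key rate.

The length of $\mathsf S_i$ is at least $n(r_i-\delta)-1$. By \eqref{eq:telescope}, for large $n$ and every $j$, the pad for $\mathsf D_1(b),\dots,\mathsf D_j(b)$ lies within $K(b),\mathsf S_1(b+1),\dots,\mathsf S_j(b+1)$. Hence, by (i), the key and the published strings of layers $1,\dots,j$ suffice to decode $T_j^n(b)$ for $b=B,B-1,\dots,1$ in turn.

For secrecy, let $\mathcal G_b$ consist of the ideal blocks $1,\dots,b$ and the keys $K(1),\dots,K(b-1)$, and let
\[
\mathcal O_b=\bigl(\mathsf C(b),\mathsf P(b+1),\mathsf C(b+1),\dots,\mathsf P(B),\mathsf C(B)\bigr).
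\]
We claim that $\mathcal O_b$ is nearly independent of $\mathcal G_b$. For $b=B$ the pad is fresh key. For $b<B$, the triple $(K(b),\mathsf S(b+1),\mathsf P(b+1))$ is independent of $\mathcal G_b$ and is nearly uniform by (ii). So $(\mathsf C(b),\mathsf P(b+1))$ is nearly independent of $\mathcal G_b$. This pair and $\mathcal G_b$ are both functions of $\mathcal G_{b+1}$, which by induction is nearly independent of $\mathcal O_{b+1}$. The claim follows.

At position $t$ of block $b$, the adversary's view is a function of $\mathcal O_b$, the earlier blocks and their keys, $U_L^n(b)$, and $A^{t-1}(b)$. Here we use that $\mathsf C(b-1)$ depends on block $b$ only through $U_L^n(b)$. By the claim, deleting $\mathcal O_b$ changes his best expected payoff by $o(1)$. Given the rest, his posterior is $P_{A|U_L}(\cdot|U_{L,t}(b))$. The performance is at least the value of the layering minus $o(1)$.

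{\em Meeting the link rates.} In either case, let $\mathsf F$ consist of the strings $\mathsf P'$ and the encryptions of the strings $\mathsf D'$, over all blocks. Condition on the whole source, the whole key and all blocks after $b$. This fixes the pad of block $b$, so by (iii) that block's part of $\mathsf F$ is nearly uniform. Working backward through the blocks, $\mathsf F$ is nearly uniform and independent of the source and key.

In the actual system, first let $\mathsf F$ be public randomness that is exactly uniform and independent of the source and key. Node $L+1$ samples all other variables from their ideal conditional distribution given the source, the key and $\mathsf F$ (arbitrarily where this is undefined). The joint distribution is nearly the ideal one.

Let $M_j$ consist of the published bits of layers $1,\dots,j$ that are not in $\mathsf F$. Up to $o(1)$, its rate is at most
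\[
\sum_{i\leq j}\bigl(I(X;T_i|T_{i-1})+3\delta\bigr)=I(X;V_j)+3j\delta,
\]
where we used \eqref{eq:layering}. Node $j$ decodes $T_j^n$, outputs $Y_j^n$, and forwards $M_{j-1}$, which is part of $M_j$.

Since $\pi$ is bounded, the performance against an adversary who knows $\mathsf F$ is within $o(1)$ of the ideal performance. It is an average over the values of $\mathsf F$, so some fixed value does at least as well. Let $n\to\infty$, then $B\to\infty$ and $\delta\to0$.
\end{IEEEproof}

\subsection{Exact layerings}

\begin{lemma}\label{lem:exact}
For every function $f(A)\in\mathbb R^d$ there is a layering with $\E[f|U_L]=\E f$ of each of the following kinds:
\begin{enumerate}
\item[(a)] for all $j$, $V_j$ takes at most $d+1$ values given $U_j$;
\item[(b)] for all $j$, \eqref{eq:cuff} holds and $V_j$ takes at most $jd+1$ values given $U_j$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $f_j=\E[f|V_j]$. We build the layers in turn, maintaining $\E[f_j|U_j]=\E f$. Let $\nu$ be the distribution of $V_j$ given $U_{j-1}=u$. By \eqref{eq:layering}, the mean of $f_j$ under $\nu$ is $\E[f_{j-1}|U_{j-1}=u]=\E f$.

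For (a), consider the distributions on the support of $\nu$ under which $f_j$ has mean $\E f$. They form a polytope defined by nonnegativity and $d+1$ linear equations, so each vertex has at most $d+1$ atoms.

For (b), require also that $V_{j-1}$ have the same marginal as under $\nu$. By induction this takes at most $(j-1)d+1$ equations, which imply the normalization. Each vertex then has at most $jd+1$ atoms.

In both cases write $\nu=\sum_i\alpha_i\nu_i$ as a mixture of vertices. Given $U_{j-1}=u$ and $V_j=v$, draw the label $i$ with probability $\alpha_i\nu_i(v)/\nu(v)$, independently of everything else, and append it to $U_{j-1}$ to form $U_j$. The posterior of $V_j$ is then $\nu_i$. The chain $U_j-V_j-A$ holds because $U_{j-1}-V_j-A$ does and the label depends only on $(U_{j-1},V_j)$. In (b), the label leaves the posterior of $V_{j-1}$ unchanged, which is \eqref{eq:cuff}. Finally, $\E[f|U_L]=\E[f_L|U_L]=\E f$.
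\end{IEEEproof}

Fix an action $z_0$, and apply the lemma with $d=k-1$ and $f=(\pi(\cdot,z)-\pi(\cdot,z_0))_{z\neq z_0}$. The adversary's best action does not depend on $U_L$, so both layerings have value $\Pi_\infty(R)$. The first has $\max_jH(V_j|U_j)\leq\log k$. The second has every $r_j=0$, so \eqref{eq:telescope} gives $\sum_jc_j\leq\log(Ld+1)$. Lemma~\ref{lem:coding} now gives the upper bounds in Theorems~\ref{thm:known} and~\ref{thm:unknown}.

\subsection{Approximate layerings}

We prove the upper bound in Theorem~\ref{thm:approx} by hiding $V_L$ in one of two lists. A short list carries almost all the probability. A long list, rarely used, is weighted so as to cancel the sampling error of the short one. The difficulty is that this cancellation must respect \eqref{eq:layering}.

Let $P$ be the distribution of $V_L$. Let $f(v)\in[-1,1]^k$ have coordinates $\E[\pi(A,z)|V_L=v]-\E\,\pi(A,z)$, and put $f_j=\E[f|V_j]$, so that $f_0=0$. With $\|\cdot\|$ the maximum norm, every layering has value at least
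\begin{equation}\label{eq:loss}
\Pi_\infty(R)-\E\bigl\|\E[f|U_L]\bigr\|.
\end{equation}
Set $s=\lceil k(2+k\log(2\sqrt k/\epsilon))\rceil$.

{\em Step 1: a decomposition whose size does not depend on $L$.} We claim that
\begin{equation}\label{eq:decomp}
f=\sum_{r=1}^s\phi_r\,x_r,
\end{equation}
with real functions $\phi_r$ of $V_L$ and vectors $x_r$, where each $r$ has a level $a_r\geq1$ and a function $g_r(V_{a_r})\in[-1,1]$ such that
\begin{align}
\E|\phi_r|&\leq4, & \E[\phi_r|V_{a_r-1}]&=0,\label{eq:phi}\\
\|x_r\|&\leq2, & \|x_r-\E[g_rf]\|&\leq\epsilon.\label{eq:x}
\end{align}
To see this, consider the compact sets
\[
\mathcal C_j=\bigl\{\E[g(V_j)f]+y:\ |g|\leq1,\ \|y\|\leq\epsilon\bigr\}.
\]
They increase with $j$ and lie between $[-\epsilon,\epsilon]^k$ and $[-2,2]^k$. Let $\Delta_j$ be the largest absolute determinant of $k$ vectors from $\mathcal C_j$. It is nondecreasing, and by Hadamard's inequality it lies in $[\epsilon^k,(2\sqrt k)^k]$. So $\{1,\dots,L\}$ splits into at most $s/k$ intervals on which $\lfloor\log\Delta_j\rfloor$ is constant.

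For such an interval $\{a,\dots,b\}$, take a basis in $\mathcal C_a$ that attains $\Delta_a$, with coordinate functionals $\ell_1,\dots,\ell_k$. Cramer's rule gives $|\ell_i|\leq2$ on $\mathcal C_b$. Hence for $j\leq b$,
\[
\E|\ell_i(f_j)|=\ell_i\bigl(\E[\operatorname{sgn}(\ell_i(f_j))\,f]\bigr)\leq2.
\]
Expand $f_b-f_{a-1}$ in this basis. The $k$ terms satisfy \eqref{eq:phi} and \eqref{eq:x} with level $a$. Summing over the intervals and padding with zero terms gives \eqref{eq:decomp}.

{\em Step 2: the lists.} Let $\rho$ be the probability density with respect to $P$ that is proportional to $1+\frac1{4s}\sum_r|\phi_r|$. Its normalizing constant is at most $2$, so $|\phi_r|/\rho\leq8s$. Put
\[
N=\lceil512s^6\ln(64s^3/\epsilon)\rceil,\qquad N'=\lceil4k^2/\epsilon^2\rceil.
\]
Under a reference distribution $Q$, let $v^1,\dots,v^{N+N'}$ be independent. The first $N$ form the short list and have distribution $\rho P$. The others form the long list and have distribution $P$. Let $U_j$ consist of the first $j$ coordinates of every entry.

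The sampling errors of the short list are
\[
e_r=\frac1N\sum_{i\leq N}\frac{\phi_r(v^i)}{\rho(v^i)}.
\]
By \eqref{eq:phi}, $\E_Q[e_r|U_{a_r-1}]=0$. Let $e'_r$ be $e_r$ clipped to $[-\frac1{2s^2},\frac1{2s^2}]$, and let $\hat e_r=e'_r-\E_Q[e'_r|U_{a_r-1}]$. Then $\hat e_r$ depends only on the short list, and $|\hat e_r|\leq s^{-2}$. Hoeffding's inequality gives
\begin{equation}\label{eq:clip}
\E_Q|e_r-\hat e_r|\leq2\E_Q|e_r-e'_r|\leq32s\,e^{-N/(512s^6)}\leq\frac{\epsilon}{2s^2}.
\end{equation}

With $\eta=1/s$, define the nonnegative weights
\[
w_i=\begin{cases}
\dfrac{1-\eta}{N\rho(v^i)}, & i\leq N,\\[2ex]
\dfrac1{N'}\Bigl(\eta-(1-\eta)\sum_r\hat e_r\,g_r(v^i)\Bigr), & i>N.
\end{cases}
\]
Introduce an index $J$ by giving the outcome $(J=i,\text{lists})$ mass $w_i\,Q(\text{lists})$, and set $V_L=v^J$.

{\em Step 3: this is a layering.} We show, for every $j\geq0$, that given $J=i$ and $U_j$, the entry $v^i$ is distributed as $P$ conditioned on the first $j$ coordinates of $v^i$.

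For $i\leq N$, the weight turns the distribution of $v^i$ into $P$ and leaves it independent of the other entries. For $i>N$,
\[
N'\,\E_Q[w_i|U_j,v^i]=\eta-(1-\eta)\sum_r\E_Q[\hat e_r|U_j]\,g_r(v^i).
\]
Terms with $a_r>j$ vanish, and terms with $a_r\leq j$ are functions of $U_j$. So the weight does not alter the conditional distribution of $v^i$ given $U_j$.

The event $J=i$ has mass $(1-\eta)/N$ for $i\leq N$ and, taking $j=0$ above, $\eta/N'$ for $i>N$. Thus the masses sum to one, $V_L\sim P$, and $U_j-V_j-V_L$. Drawing $X$ from $P_{X|V_L}$ gives \eqref{eq:layering}.

{\em Step 4: key and loss.} Since $(J,U_j)$ determines $V_j$, we have $c_j=I(J;V_j|T_{j-1},U_j)\leq I(J;T_j|T_{j-1})$. Therefore
\[
\sum_jc_j\leq H(J)\leq1+\log N+\frac{\log N'}s\leq7\log s+O(1),
\]
because $\ln(64s^3/\epsilon)$ and $\log N'$ are $O(s)$. As $s=O(k^3\log(1/\epsilon))$, this is the claimed key rate.

The loss in \eqref{eq:loss} equals $\E_Q\|\sum_iw_if(v^i)\|$. The short list contributes $(1-\eta)\sum_re_rx_r$ to the sum. Given the short list, the long list contributes an average of $N'$ independent vectors with entries bounded by $2\eta$ and with mean $-(1-\eta)\sum_r\hat e_r\E[g_rf]$. By \eqref{eq:x} and \eqref{eq:clip}, the loss is at most
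\[
\sum_r\Bigl(2\E_Q|e_r-\hat e_r|+\frac\epsilon{s^2}\Bigr)+\frac{2k\eta}{\sqrt{N'}}\leq\frac{3\epsilon}s\leq\epsilon.
\]
Lemma~\ref{lem:coding}(b) completes the proof.

\section{Examples}\label{sec:example}

\subsection{Known order}

The Hamming example of \cite{schieler} gives the lower bound in Theorem~\ref{thm:known}. Let $X$ be uniform on $k$ letters, $W=X$, $R_L=\log k$, and $2\pi=\mathbf 1\{y_L=x\}+\mathbf 1\{z\neq x\}$. The other nodes have one action each.

To approach $\Pi_\infty$, the error rate of node $L$ must vanish and the adversary's rate of correct guesses must tend to $1/k$. The first condition gives $\frac1nH(X^n|M^L,K)\to0$ by Fano's inequality. The second gives
\[
\frac1nH(X^n|M^L)=\frac1n\sum_tH(X_t|M^L,X^{t-1})\to\log k.
\]
The difference of these two quantities is at most the key rate, so $R_0\geq\log k$.

\subsection{Unknown order}

Let $d=k-1$ and $m=Ld+1$. Let $X$ be uniform on $\{1,\dots,m\}$, and let $W=X$. Node $j$ is asked to reproduce
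\[
X_{(j)}=\min(X,jd+1)
\]
over a link of rate $R_j=H(X_{(j)})$. Each step toward the source thus resolves $d$ more values. For $1\leq z\leq d$ and a parameter $0<\lambda\leq1/2$, define
\begin{align*}
\psi_{j,z}(x)&=\mathbf 1\{x=(j-1)d+z\}-\frac{\mathbf 1\{x>(j-1)d\}}{m-(j-1)d},\\
G_z&=\sum_{j=1}^L\lambda^{L-j}\psi_{j,z},\qquad G_0=-\sum_{z=1}^dG_z.
\end{align*}
Note that $\psi_{j,z}$ is a function of $X_{(j)}$, is bounded by $1$, and has mean zero given $X_{(j-1)}$. For $z\in\{0,\dots,d\}$ the payoff is
\[
\pi(a,z)=\mathbf 1\{y_j=x_{(j)}\text{ for all }j\}+G_z(x).
\]
Then $\Pi_\infty(R)=1$, and $\pi$ takes values in an interval of length $4d+1$.

\begin{lemma}\label{lem:lower}
Let $0<\gamma\leq1/4$, and put $\beta=h_2(\gamma)+\gamma\log m$ and
\[
\tau=2d\lambda+d\lambda^{-L}\bigl(d\sqrt\gamma+4\sqrt{\beta+\gamma}\bigr).
\]
Suppose $\tau\leq1/2$. A system with link rates at most $H(X_{(j)})+\gamma$ and performance at least $1-\gamma$ in random order has
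\[
R_0\geq(1-\sqrt\gamma)\log m-L\bigl(h_2(\tau)+\tau\log m+\beta\bigr).
\]
\end{lemma}

Letting $\gamma\to0$ and then $\lambda\to0$ proves the lower bound in Theorem~\ref{thm:unknown}. Already for two links and a ternary source, a binary adversary can force nearly $\log3$ bits of key when the order is unknown, although one bit suffices when it is known.

For Theorem~\ref{thm:approx}, fix $k$ and take $\lambda=L^{-2}$ and $\gamma=L^{-6L}$. Then $\tau=O(L^{-2})$, and the lemma gives $R_0\geq\log m-o(1)$ as $L\to\infty$. Rescale $\pi$ to $[0,1]$ and choose the largest $L$ with $L^{-6L}>(4d+1)\epsilon$. Then $\log L=(1-o(1))\log\log(1/\epsilon)$, as required.

\subsection{Justification}

We prove Lemma~\ref{lem:lower}. Let $p$ be the probability that some node errs, averaged over positions. If $T$ is the position played in round $i$, let
\[
\alpha_i=-\E\min_z\E[G_z(X_T)\,|\,\text{adversary's view in round }i].
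\]
This is nonnegative because $\sum_zG_z=0$. The performance is $1-p-\frac1n\sum_i\alpha_i$. Hence $p\leq\gamma$, and Fano's inequality gives
\begin{equation}\label{eq:fano}
H(X_{(j)}^n|M_j,K)\leq H(X_{(j)}^n|Y_j^n)\leq n\beta.
\end{equation}
Also, some round $i>(1-\sqrt\gamma)n$ has $\alpha_i\leq\sqrt\gamma$. Fix this round, with its position $T$. Let $\mathcal S$ be the set of the first $i$ positions played, and define
\[
U_j=\bigl(\mathcal S,T,M^j,X_{(j),\mathcal S\setminus T}\bigr).
\]
This is a function of the adversary's view in round $i$. If $d+1$ numbers sum to zero, each is at most $d$ times the magnitude of their minimum in absolute value. So Jensen's inequality gives
\begin{equation}\label{eq:blind}
\E\bigl|\E[G_z(X_T)|U_j]\bigr|\leq d\sqrt\gamma.
\end{equation}

{\em Step 1: the key costs of the layers add.} For a fixed set $\mathcal S$, apply the chain rule along $M_1,X_{(1),\mathcal S},M_2,X_{(2),\mathcal S},\dots$ and use \eqref{eq:fano}:
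\begin{align*}
nR_0&\geq\sum_jI(K;X_{(j),\mathcal S}|X_{(j-1),\mathcal S},M^j)\\
&\geq\sum_jH(X_{(j),\mathcal S}|X_{(j-1),\mathcal S},M^j)-nL\beta\\
&\geq\sum_j\sum_{t\in\mathcal S}H(X_{(j),t}|X_{(j-1),t},X_{(j),\mathcal S\setminus t},M^j)-nL\beta.
\end{align*}
Given $\mathcal S$, the position $T$ is uniform on $\mathcal S$. Averaging over $\mathcal S$ yields
\begin{equation}\label{eq:add}
R_0\geq(1-\sqrt\gamma)\sum_jH(X_{(j),T}|X_{(j-1),T},U_j)-L\beta.
\end{equation}

{\em Step 2: $U_j$ says little beyond $X_{(j)}$.} The messages $M^{j-1}$ are generated from $(M_j,K)$, so
\[
I(X^n;M^j,K)=I(X^n;M_j|K)\leq n(H(X_{(j)})+\gamma).
\]
By \eqref{eq:fano}, $I(X_{(j)}^n;M^j,K)\geq n(H(X_{(j)})-\beta)$. Subtract, and use that the $X_t$ are independent given $X_{(j)}^n$:
\[
\sum_tI(X_t;M^j|X_{(j)}^n)\leq I(X^n;M^j|X_{(j)}^n)\leq n(\beta+\gamma).
\]
Since the source is i.i.d., the term with index $t$ is at least $I(X_t;M^j,X_{(j),\mathcal S\setminus t}|X_{(j),t})$ for every fixed $\mathcal S$. Thus
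\begin{equation}\label{eq:markov}
I(X_T;U_j|X_{(j),T})\leq\beta+\gamma.
\end{equation}

{\em Step 3: each layer is almost fully hidden.} Drop the subscript $T$, and let $1\leq z\leq d$, so that $|G_z|\leq2$. By \eqref{eq:markov} and Pinsker's inequality, replacing $G_z$ with $\E[G_z|X_{(j)}]$ changes the left side of \eqref{eq:blind} by at most $4\sqrt{\beta+\gamma}$. Moreover,
\[
\E[G_z|X_{(j)}]=\lambda^{L-j}\Bigl(\psi_{j,z}+\sum_{l<j}\lambda^{j-l}\psi_{l,z}\Bigr),
\]
and the last sum is at most $2\lambda$ in absolute value. Therefore
\begin{equation}\label{eq:bias}
\sum_{z=1}^d\E\bigl|\E[\psi_{j,z}|U_j]\bigr|\leq\tau.
\end{equation}

Draw $X'$ from $P_{X_{(j)}|X_{(j-1)}}$, conditionally independently of $U_j$ given $X_{(j-1)}$. Given $U_j$, the distributions of $X_{(j)}$ and $X'$ agree on values up to $(j-1)d$. They differ by $\E[\psi_{j,z}|U_j]$ at $(j-1)d+z$, and only the value $jd+1$ remains. By \eqref{eq:bias}, their expected total variation distance is at most $\tau$. So we can couple them, with the same $(X_{(j-1)},U_j)$, to differ with probability at most $\tau$. Fano's inequality gives
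\begin{multline}\label{eq:hidden}
H(X_{(j)}|X_{(j-1)},U_j)\\
\geq H(X_{(j)}|X_{(j-1)})-h_2(\tau)-\tau\log m.
\end{multline}
The first terms on the right sum over $j$ to $\log m$. Substituting in \eqref{eq:add} proves the lemma.

\subsection{The Markov chain in the approximate problem}

Layerings that satisfy \eqref{eq:cuff} attain the rate in Theorem~\ref{thm:unknown}. They could not have replaced the lists in the proof of Theorem~\ref{thm:approx}. Take the same example with $k=2$, $Y_j=X_{(j)}$, and now $\lambda=1$, so that $\pi$ takes values in an interval of length $2L+1$. Under \eqref{eq:layering} and \eqref{eq:cuff},
\[
\E[\psi_{j,1}|U_j]=\E[G_1|U_j]-\E[G_1|U_{j-1}].
\]
The loss of the layering is $\E|\E[G_1|U_L]|$. A normalized loss of at most $\epsilon=L^{-4}$ therefore gives \eqref{eq:bias} with $\tau=O(L^{-3})$. By \eqref{eq:hidden} and \eqref{eq:telescope}, both key rates in Lemma~\ref{lem:coding} are then at least $\frac14\log(1/\epsilon)-o(1)$. Dropping \eqref{eq:cuff} thus saves exponentially in key rate, even when the order is unknown.

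\section{Squared Error}

What matters in the exact results is the number of expectations the adversary needs to know, which can be much smaller than his number of actions. Under squared error he needs only one. This gives a finite-alphabet cascade counterpart to the one-bit results of \cite{song} and \cite{tsai}, with no assumption of symmetry.

\begin{theorem}
Let the source and node alphabets be finite, and let $\pi(a,z)=\pi_0(a)+(f(a)-z)^2$ with $z\in\mathbb R$, for arbitrary real functions $\pi_0$ and $f$. Then $\Pi(R_0,R)=\Pi_\infty(R)$ if the order is known and $R_0\geq1$, or if the order is unknown and $R_0\geq\log(L+1)$. Neither threshold can be lowered for this class of payoffs.
\end{theorem}

\begin{IEEEproof}
The adversary loses nothing by keeping $z$ in $[\min f,\max f]$, where $\pi$ is bounded. The proof of Lemma~\ref{lem:coding} does not need a finite set of actions. His best action given $U_L$ is $\E[f|U_L]$, and Lemma~\ref{lem:exact} with $d=1$ makes it constant. This proves achievability.

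For sharpness, take the two examples of Section~\ref{sec:example} with $k=2$. Let $\pi_0$ be the indicator of correct reproduction, and let $f=X$ in the first example and $f=G_1$ in the second. Approaching $\Pi_\infty$ forces the nodes' error rate and the average of $\E(\E[f|\text{view}]-\E f)^2$ to vanish. By the Cauchy--Schwarz inequality, the same systems approach $\Pi_\infty$ for the original payoffs, so the earlier lower bounds apply.
\end{IEEEproof}

\end{document}
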